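# Can Any Loss Beat Taylor Cross Entropy at Recovering Class Probabilities under Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor Cross Entropy (TCE) truncates the Taylor series of cross entropy in order to resist label noise. We determine how far it can be improved when the goal is to recover class probabilities. A loss is judged by the overlap (one minus total variation distance) between the clean posterior and a minimizer of the noisy population risk. We take the worst case over data distributions, hypothesis classes that contain the posterior, and class-conditional noise of rate at most $\eta\in(0,1/2)$. For fixed $\eta$ and $k$ classes, the best overlap that any loss can guarantee is $\Theta(k^{-1/m})$, where $m=\lceil 1/\eta\rceil-2$. It is attained by a loss that keeps only $m$ geometrically spaced powers from the Taylor series. With its best order, TCE guarantees $k^{-\eta/(1-2\eta)+o(1)}$, so its exponent is optimal exactly when $1/\eta$ is an integer. We also study one loss used at all noise rates. Among nonincreasing functions of the label's probability, TCE of order $\lceil(12k)^\tau\rceil$ has Pareto optimal exponents if and only if $1<\tau\le2$. No loss of any form has the optimal exponent at every rate.

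## 1 Introduction

Categorical Cross Entropy (CCE) recovers the class posterior from clean labels, but a few wrong labels can dominate it. Mean Absolute Error (MAE) tolerates wrong labels, but its unconstrained minimizer keeps only the most likely class. Feng *et al.* [2020] connected the two through Taylor Cross Entropy (TCE), which equals half of MAE at order $t=1$ and tends to CCE as $t\to\infty$. They bounded the effect of noise on the TCE risk in terms of the harmonic number $C_t$, and asked whether a robust loss can do without hyper-parameters.

Their bounds are expressed in units of the loss itself, so they cannot tell us whether another loss would do better. Their bound for class-conditional noise also assumes zero clean risk, which means that the hypothesis class contains the clean posterior and that this posterior is one-hot. In that case MAE is already noise-tolerant [Ghosh *et al.*, 2017]. We keep the first assumption and drop the second, as is natural when many labels are plausible for one input. We then measure all losses on one scale: the probability mass that the learned model shares with the clean posterior.

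An example with 100 classes shows the difficulty. Take disjoint sets $S,S'$ of 49 labels, a label $i\in S'$, and a label $j$ outside both. The true model puts half of its mass on $i$ and spreads half over $S$. A false model puts half on $j$ and spreads half over $S'$. Now replace one third of the labels by $j$. For both models, the observed label is equally likely to be the top prediction, one of the 49 runners-up, or an excluded label. Averaged over renamings of the classes, the two models therefore have the same risk under every real-valued loss. Yet they share only $1/98$ of their mass.

We develop this example into matching upper and lower bounds. The paper makes three contributions.

- For each noise bound $\eta\in(0,1/2)$, we show that the optimal worst-case overlap is $\Theta(k^{-1/m})$ with $m=\lceil1/\eta\rceil-2$, and we give a polynomial loss that attains it. Arbitrary post-processing of the predictions changes the rate to exactly $\Theta(k^{-1/(m+1)})$.
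- We find the exponent of TCE as a function of its order. The best order grows as $k^{(1-\eta)/(1-2\eta)}$. Its exponent is optimal among all losses at $\eta=\frac13,\frac14,\frac15,\ldots$ and at no other rate.
- We characterize the exponents that one nonincreasing function of the label's probability can attain at finitely many noise rates, and deduce which orders of TCE such losses cannot improve on. We also prove that no loss of any form has the optimal exponent at all rates.

The implied constants may depend on $\eta$. A loss may depend on $k$ and, unless several rates are considered together, on $\eta$. It may not depend on the hypothesis class. Our hard tasks concern population risk and use classes of two models, so they limit guarantees that hold for every class, as those of Feng *et al.* [2020] do. They do not predict the top-1 accuracy of a particular network.

## 2 Related Work

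Three lines of research bear on our question.

**Robust loss functions.** Symmetric losses [Ghosh *et al.*, 2017] and asymmetric losses [Zhou *et al.*, 2021] give conditions under which noise leaves the risk minimizer unchanged. Generalized Cross Entropy (GCE) [Zhang and Sabuncu, 2018], TCE and variation-bounded losses [Wang *et al.*, 2025] come with bounds on the change in their own risk. These results do not identify a best loss. PolyLoss [Leng *et al.*, 2022] treats the Taylor coefficients as free parameters, and our optimal loss belongs to that family.

**Negative results.** Long and Servedio [2010] showed that label noise defeats convex potentials over linear classifiers. Reid and Williamson [2010] and Olmin and Lindsten [2022] described the conflict between noise robustness and probability estimation. The closest lower bound that we know is due to Rohatgi *et al.* [2025]. For sequences of length $H$, they show that next-token objectives amplify misspecification by a factor $\Omega(H)$ in squared Hellinger distance. That factor is logarithmic in the number of sequences, and the result concerns learners that proceed token by token. We treat every loss on the whole label, and we find the exact polynomial rate at constant noise, where a logarithmic approximation factor gives no information.

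**Robust estimation of distributions.** Procedures that compare candidates with each other avoid the failures of maximum likelihood [Yatracos, 1985; Baraud *et al.*, 2017], and they have been used to select language models with good coverage [Chen *et al.*, 2025]. We quantify what is lost without such comparisons. Błasiok *et al.* [2023] earlier proved lower bounds, for measuring binary calibration, by matching joint laws of predictions and labels.

## 3 Optimal Losses for Recovering the Posterior under Label Noise

After fixing the criterion, we construct a loss and then prove that its rate cannot be beaten.

### 3.1 Preliminaries

Let $k\ge2$, and let $\Delta$ be the set of probability vectors on $[k]$ with positive entries, which is the range of the softmax. A *loss* is any function $\mathcal L:\Delta\times[k]\to\mathbb R$. We call it *local* if $\mathcal L(p,y)=\phi(p_y)$ for a nonincreasing $\phi$. CCE, MAE and GCE are local. So is the TCE loss $\mathcal L_{t\text{-CE}}$, given by

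$$\phi_t(u)=\sum_{i=1}^t\frac{(1-u)^i}{i},\qquad \phi_t(0)=C_t=\sum_{i=1}^t\frac1i .$$

A *task* consists of a distribution on a finite input set $\mathcal X$, a clean posterior $f^\circ:\mathcal X\to\Delta$, a finite class $\mathcal F\ni f^\circ$ of maps $\mathcal X\to\Delta$, and a noise process. The noise has *rate at most $\eta$* if $\Pr(\tilde y\ne y\mid x,y)\le\eta$ for all $x,y$. It is *class-conditional* if the law of $\tilde y$ given $(x,y)$ does not depend on $x$. The noisy risk and the overlap of a model are

$$\mathcal R(f)=\mathbb E\,\mathcal L(f(x),\tilde y),\qquad \operatorname{Ov}(f)=\mathbb E_x\sum_{y=1}^k\min\{f_y(x),f^\circ_y(x)\}.$$

Let $V_k(\mathcal L,\eta)$ be the infimum of $\operatorname{Ov}(\tilde f)$ over all tasks with class-conditional noise of rate at most $\eta$, and all minimizers $\tilde f$ of $\mathcal R$ in $\mathcal F$. For a sequence $\mathcal L=(\mathcal L_k)$ with one loss for each $k$, define the *exponent*

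$$\beta_{\mathcal L}(\eta)=\limsup_{k\to\infty}\frac{\log(1/V_k(\mathcal L_k,\eta))}{\log k}\in[0,\infty].$$

Smaller exponents are better, and $\beta_{\mathcal L}$ is nondecreasing in $\eta$. Throughout, $0<\eta<1/2$, and we write

$$\kappa=\frac{\eta}{1-\eta},\qquad m=\Big\lceil\frac1\eta\Big\rceil-2,\qquad\text{so that}\quad \frac1{m+1}\le\kappa<\frac1m. \tag{1}$$

We call $\kappa$ the *odds* of $\eta$, and $\kappa_a$ denotes the odds of $\eta_a$.

The *two-model task* $(q,p,j)$ at rate $\eta$ has a single input, clean posterior $q$ and class $\{q,p\}$. Its noise replaces the label by $j$ with probability $\eta$. This noise is class-conditional, and it satisfies the condition $\eta_{ij}<1-\eta_i$ of Feng *et al.* [2020, Theorem 3].

All our guarantees start from the following inequality, which does not need finiteness of $\mathcal X$ or $\mathcal F$.

**Lemma 1.** *Let a local loss take values in $[0,M]$, and let the noise have rate at most $\eta$, possibly depending on $x$. If $\mathcal R(f)\le\mathcal R(f^\circ)$, then*

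$$\mathbb E[\phi(p_y)-\phi(q_y)]\le\kappa M,$$

*where $(x,y)$ is a clean example, $p=f(x)$ and $q=f^\circ(x)$.*

*Proof.* The noisy posterior is at least $(1-\eta)q$ in every coordinate. It therefore equals $(1-\eta)q+\eta\nu$ for a probability vector $\nu$ that may depend on $x$. Hence $0\ge\mathcal R(f)-\mathcal R(f^\circ)\ge(1-\eta)\mathbb E[\phi(p_y)-\phi(q_y)]-\eta M$. □

### 3.2 Condensed Taylor Cross Entropy Loss

Cauchy condensation replaces a series $\sum_n a_n$ by $\sum_iB^ia_{B^i}$, for an integer $B\ge2$. Applying it to the Taylor series of CCE and keeping $m$ terms gives the *condensed* loss

$$\mathcal L_{m,B}(p,y)=\sum_{i=1}^m(1-p_y)^{B^i}. \tag{2}$$

Like TCE, this is a convex decreasing polynomial in $p_y$. For large $B$, it rises in $m$ steps of height one as a function of $\log(1/p_y)$. Shrinking the probability of a typical clean label by well over a factor $B$ costs almost a full step, while a noisy label can repay at most $m$ steps.

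**Theorem 1.** *Put $\delta=1-m\kappa>0$. Suppose the noise has rate at most $\eta$, possibly depending on $x$, and $\mathcal R(f)\le\mathcal R(f^\circ)$ under $\mathcal L_{m,B}$.*

*1) If $B=\lceil(4k/\delta)^{1/m}\rceil$, then $\operatorname{Ov}(f)\ge\dfrac{\delta^3}{64(m+1)}\,k^{-1/m}$.*

*2) If $B=\lceil k^{1/(m+1)}\rceil$, then the average of $f$ and the uniform prediction has overlap at least $\dfrac{\delta^2}{24(m+1)}\,k^{-1/(m+1)}$.*

*Proof.* Use the notation of Lemma 1, and let $\omega=\operatorname{Ov}(f)=\mathbb E\min\{1,p_y/q_y\}$. Let $G$ be the probability that $p_y>\delta q_y/(2B)$. Then $G\le 2B\omega/\delta$.

Outside this event, Bernoulli's inequality gives $(1-p_y)^B\ge1-\delta q_y/2$. So the first term of $\phi(p_y)$ is at least $1-\delta/2$, and for $i\ge2$ its $i$-th term is at least $(1-q_y)^{B^{i-1}}$. Subtracting $\phi(q_y)$ leaves

$$\phi(p_y)-\phi(q_y)\ge1-\frac\delta2-(1-q_y)^{B^m}.$$

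On the event itself, the difference is at least $-m$. Put $Z=\mathbb E(1-q_y)^{B^m}$. Lemma 1 with $M=m$ yields $m\kappa\ge1-\delta/2-Z-(m+1)G$, and thus

$$\frac\delta2\le Z+\frac{2(m+1)B}{\delta}\,\omega. \tag{3}$$

Since $u(1-u)^n\le\min\{u,1/n\}$, we have $Z\le\mathbb E_x\sum_y\min\{q_y,B^{-m}\}$.

1) Here $Z\le kB^{-m}\le\delta/4$, so $\omega\ge\delta^2/(8(m+1)B)$. The claim follows from $B\le8k^{1/m}/\delta$.

2) Let $\omega_0$ be the overlap of the uniform prediction, and $\omega'$ that of the average. Then $\omega,\omega_0\le2\omega'$. Since $B^{-m}\le B/k$, we have $Z\le B\omega_0$. Eq. (3) now gives $\delta/2\le6(m+1)B\omega'/\delta$, and $B\le2k^{1/(m+1)}$. □

### 3.3 Theoretical Analysis

For the converse, we arrange the labels in levels of geometrically growing size. The false model moves each likely clean label to a larger level, and it gives level zero to the label favored by the noise. We choose the masses of the levels so that these movements balance. The lemma allows several noise rates at once, as Section 4.3 will require.

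**Lemma 2.** *Let $b\ge2$ and $D\ge0$ be integers with $2\sum_{\ell=0}^Db^\ell\le k$. For each $a$ in a finite set, fix a noise rate $\eta_a$, an integer $d_a\ge1$ and a weight $\lambda_a>0$, with $\sum_a\lambda_a=1$. A walk starts at $0$ and takes independent steps, of length $d_a$ with probability $\lambda_a$. Let $N$ be the expected number of steps until it exceeds $D$. If*

$$N\sum_a\lambda_a\kappa_a\ge1,$$

*then every loss satisfies $V_k(\mathcal L,\eta_a)\le b^{-d_a}$ for some $a$.*

*Proof.* The levels are $0,\ldots,D,\infty$, and any sum above $D$ is read as $\infty$. For $\ell\le D$, let $N\mu(\ell)$ be the probability that the walk visits $\ell$. Then $\mu$ sums to one. For any real function $h$ of the level, adding its expected increments along the walk gives

$$N\sum_a\lambda_a\sum_{\ell=0}^D\mu(\ell)\,[h(\ell+d_a)-h(\ell)]=h(\infty)-h(0). \tag{4}$$

A *layout* $c$ assigns a level to each label, with exactly $b^\ell$ labels at each finite level $\ell$. Fix $\epsilon\in(0,1)$ and define $v_c\in\Delta$ by

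$$v_c(y)=\frac\epsilon k+\begin{cases}(1-\epsilon)\,\mu(c(y))\,b^{-c(y)},&c(y)\le D,\\0,&c(y)=\infty.\end{cases}$$

Fix a layout $c$ and an index $a$. Build a second layout $c'$ by setting $c'(y)=c(y)+d_a$ whenever $c(y)$ is finite, and filling the remaining places at finite levels with labels from $c^{-1}(\infty)$. The assumption on $k$ provides enough such labels. Let $j$ be the label with $c'(j)=0$. Since $d_a\ge1$, we have $c(j)=\infty$. Put $q=v_c$ and $p=v_{c'}$. Then

$$\sum_y\min\{p_y,q_y\}\le\epsilon+\sum_{\ell\le D-d_a}b^\ell\,\mu(\ell+d_a)\,b^{-\ell-d_a}\le\epsilon+b^{-d_a}. \tag{5}$$

Consider the two-model task $(q,p,j)$ at the rate $\eta'_a\le\eta_a$ whose odds are

$$\kappa'_a=\frac{(1-\epsilon)\,\kappa_a}{N\sum_{a'}\lambda_{a'}\kappa_{a'}}.$$

Rename its labels by a uniformly random permutation $\sigma$. Let $X_a(\sigma)$ be the value of $(\mathcal R(p)-\mathcal R(q))/(1-\eta'_a)$ in the renamed task.

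Define $h(\ell)$ as the average of $\mathcal L(v_{c''},y)$ over all pairs of a layout $c''$ and a label $y$ with $c''(y)=\ell$. Permutations act transitively on these pairs. After averaging over $\sigma$, a label $y$ therefore costs $h(c(y))$ under $q$ and $h(c'(y))$ under $p$. The uniform part of $q$ contributes equally to both risks, because $c$ and $c'$ have the same level sizes. Hence

$$\mathbb E_\sigma X_a=(1-\epsilon)\sum_{\ell=0}^D\mu(\ell)[h(\ell+d_a)-h(\ell)]-\kappa'_a[h(\infty)-h(0)].$$

By Eq. (4) and the choice of $\kappa'_a$,

$$\sum_a\lambda_a\,\mathbb E_\sigma X_a=0. \tag{6}$$

Thus $X_a(\sigma)\le0$ for some $a$ and $\sigma$. In that task the false model is a risk minimizer, so Eq. (5) gives $V_k(\mathcal L,\eta_a)\le\epsilon+b^{-d_a}$. There are finitely many indices $a$, so we may let $\epsilon\to0$. □

Breaking ties by a fixed order on $\Delta$ would not help. If no $X_a(\sigma)$ is negative, then all of them vanish. The renamed $p$ and $q$ are distinct and have the same law, so the order prefers $p$ in at least one task.

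**Theorem 2.** *The following hold for all $k\ge2$ and $0<\eta<1/2$.*

*1) Every loss satisfies $V_k(\mathcal L,\eta)\le8k^{-1/m}$.*

*2) For every loss and every post-processing map $\Pi:\Delta\to\Delta$, some task with class-conditional noise of rate at most $\eta$ has a risk minimizer $\tilde f$ with $\operatorname{Ov}(\Pi\circ\tilde f)\le3k^{-1/(m+1)}$.*

*3) Some task with instance-dependent noise of rate at most $\eta$ contains a model $g$ with $\operatorname{Ov}(g)\le8k^{-1/m}$ for which $(g(x),\tilde y)$ and $(f^\circ(x),\tilde y)$ have the same law.*

*Proof.* We use the construction of Lemma 2 with one index, $d=1$ and $D=m$. Then $N=m+1$, and $N\kappa\ge1$ by Eq. (1).

1) Take $b=\lfloor(k/4)^{1/m}\rfloor$. If $b\le1$, the claimed bound exceeds one. Otherwise $2\sum_{\ell\le m}b^\ell\le4b^m\le k$, and Lemma 2 gives $V_k\le1/b<8k^{-1/m}$.

2) Take $b=\lfloor(k/2)^{1/(m+1)}\rfloor$. Again the bound is trivial if $b\le1$. Otherwise $\sum_{\ell\le m}b^\ell<b^{m+1}\le k/2$. By Eq. (6), some label $j^*$ satisfies $\mathbb E[X\mid\sigma(j)=j^*]\le0$. Let the input be a uniform permutation $\sigma$ with $\sigma(j)=j^*$, and let $f^\circ(\sigma)$ and $\tilde f(\sigma)$ be the renamed $q$ and $p$. The noise always points to $j^*$, so it is class-conditional, and $\tilde f$ minimizes the risk in $\{f^\circ,\tilde f\}$.

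In each level of $c'$, at most a fraction $1/b$ of the labels have a finite level under $c$. The fraction is $0$ at level $0$ and $1/b$ at levels $1,\ldots,m$. At level $\infty$ it is at most $b^m/(k/2)\le1/b$. Given the renamed $c'$, the permutation is still uniform within each of its levels, while $\Pi(\tilde f(\sigma))$ is fixed. This vector therefore puts expected mass at most $1/b$ on labels of finite level under the renamed $c$. The other labels have total clean mass at most $\epsilon$. So the overlap is at most $1/b+\epsilon$, which is below $3k^{-1/(m+1)}$ for small $\epsilon$.

3) Take $b$ as in 1), with $g=f^\circ$ if $b\le1$. Otherwise let the input be a uniform permutation $\sigma$, let $f^\circ(\sigma)$ and $g(\sigma)$ be the renamed $q$ and $p$, and let the noise point to $\sigma(j)$. This task does not depend on the loss, and Eq. (6) gives $\mathcal R(g)=\mathcal R(f^\circ)$ for every loss. Taking indicator functions as losses shows that the two laws coincide. Eq. (5), with small $\epsilon$, bounds the overlap. □

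Theorems 1 and 2 together give

$$\sup_{\mathcal L}V_k(\mathcal L,\eta)=\Theta\big(k^{-1/(\lceil1/\eta\rceil-2)}\big).$$

The optimal exponent is thus a staircase in $\eta$. Post-processing, which includes temperature scaling and smoothing, gains exactly one step. Under instance-dependent noise, part 3) also covers criteria that are not averages of a loss, such as calibration error or the mutual information between prediction and label.

The data do contain enough information to do better. The minimum distance rule of Yatracos [1985] considers the events $\{(x,y):f_y(x)>g_y(x)\}$ for $f,g\in\mathcal F$. It selects a model whose largest deviation from the noisy probabilities of these events is smallest. The clean posterior deviates by at most $\eta$, so the triangle inequality gives the selected model an overlap of at least $1-2\eta$, whatever the value of $k$.

## 4 Parametric Analysis

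We now compare TCE with the optimum, and then ask what happens when the loss cannot be tuned to the noise rate.

### 4.1 The Order of the Taylor Series

**Theorem 3.** *For all $t\ge1$ and $k\ge2$,*

$$\frac{t^{-\kappa}}6-\frac kt\le V_k(\mathcal L_{t\text{-CE}},\eta)\le4t^{-\kappa}. \tag{7}$$

*Moreover, if $k\to\infty$ and $\log t/\log k\to\tau$ with $\tau(1-\kappa)<1$, then $V_k(\mathcal L_{t\text{-CE}},\eta)=0$ for all large $k$.*

*Proof.* We first show that

$$-\log(u+1/t)\le\phi_t(u)\le-\log u. \tag{8}$$

The second inequality holds because the omitted terms are nonnegative. For the first, put $z=1-u$, $\rho=t/(t+1)$ and

$$F(z)=\phi_t(u)+\log(1-\rho z)=\sum_{i\le t}\frac{1-\rho^i}{i}z^i-\sum_{i>t}\frac{\rho^i}{i}z^i.$$

The function $z^{-t}F(z)$ is nonincreasing on $(0,1]$, and $F(1)=C_t-\log(t+1)\ge0$. So $F\ge0$, and it remains to note that $1-\rho z\le u+1/t$.

For the left side of Eq. (7), we adapt the proof of the inequality of Bretagnolle and Huber [1979]. Let a risk minimizer have overlap $\omega$. Lemma 1 and Eq. (8) give $\mathbb E\log\frac{p_y+1/t}{q_y}\ge-\kappa C_t$. Pointwise,

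$$\frac{p_y+1/t}{q_y}\le\frac{\min\{p_y,q_y\}+1/t}{q_y}\cdot\frac{\max\{p_y,q_y\}}{q_y}.$$

The two factors have means $\omega+k/t$ and $2-\omega$. Applying Jensen's inequality to each gives $2(\omega+k/t)\ge e^{-\kappa C_t}\ge t^{-\kappa}/e$, where we used $C_t\le1+\log t$.

For the hard tasks we may use vectors with zero entries. Indeed, $\phi_t$ is continuous on $[0,1]$, so a strict inequality between risks survives a small perturbation into $\Delta$.

Put $w=2t^{-\kappa}$. The right side of Eq. (7) is trivial unless $w\le1/2$. In that case take the two-model task with $q=e_1$, $p=we_1+(1-w)e_2$ and $j=2$. The overlap is $w$, and

$$\frac{\mathcal R(p)-\mathcal R(q)}{1-\eta}=\phi_t(w)+\kappa\,(\phi_t(1-w)-C_t)\le(\kappa-1)\log2<0.$$

Finally, let $q$ be uniform on $[k-1]$, and let $p=e_k$ and $j=k$. The overlap is zero, and $\mathcal R(p)<\mathcal R(q)$ whenever $C_t-\phi_t(\frac1{k-1})<\kappa C_t$. Bernoulli's inequality and Eq. (8) give

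$$C_t-\phi_t\Big(\frac1{k-1}\Big)\le\min\Big\{\frac t{k-1},\ 1+\log\Big(1+\frac t{k-1}\Big)\Big\}.$$

If $\tau<1$, the first bound tends to zero. If $\tau\ge1$, the second is $(\tau-1+o(1))\log k$, while $\kappa C_t=(\kappa\tau+o(1))\log k$ and $\tau-1<\kappa\tau$. □

For $\tau\ge0$, let $\mathrm{TCE}_\tau$ be the sequence with order $t=\lceil(12k)^\tau\rceil$. When $\tau(1-\kappa)\ge1$, we have $k/t\le t^{-\kappa}/12$. Theorem 3 therefore gives

$$\beta_{\mathrm{TCE}_\tau}(\eta)=\begin{cases}\tau\kappa,&\tau(1-\kappa)\ge1,\\ \infty,&\text{otherwise.}\end{cases} \tag{9}$$

The best choice is $\tau=1/(1-\kappa)$, with exponent $\kappa/(1-\kappa)=\eta/(1-2\eta)$. No other sequence of orders does better, as one sees by applying Theorem 3 along a subsequence on which $\log t/\log k$ converges in $[0,\infty]$. By Eq. (1), this exponent equals $1/m$ exactly when $1/\eta$ is an integer.

| Noise bound $\eta$ | 0.1 | 0.2 | 0.3 | 0.4 |
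|---|---|---|---|---|
| TCE, order independent of $k$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| TCE, best order | 1/8 | 1/3 | 3/4 | 2 |
| Condensed loss (optimal among all losses) | 1/8 | 1/3 | 1/2 | 1 |
| Optimal with post-processing | 1/9 | 1/4 | 1/3 | 1/2 |

Table 1: Worst-case exponents from Theorems 1–3, at the asymmetric noise rates used by Feng *et al.* [2020]. Smaller is better.

### 4.2 One Local Loss for Several Noise Rates

The condensed loss is tuned to one step of the staircase. For local losses, a knapsack condition describes exactly what can be achieved at several rates together.

Fix finitely many *targets* $(\eta_a,\beta_a)$ with $0<\beta_a<\infty$. A list $a_1,\ldots,a_r$, with repetitions allowed, is *short* if $\sum_{i<r}\beta_{a_i}<1$. The last entry is not counted in this sum.

**Theorem 4.** *Some sequence of local losses satisfies $\beta_{\mathcal L}(\eta_a)\le\beta_a$ for all $a$ if and only if every short list has*

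$$\sum_{i=1}^r\kappa_{a_i}<1. \tag{10}$$

*Proof.* *Necessity.* Fix a short list and index its entries by $i$. Choose $\gamma>0$ with $\sum_{i<r}(\beta_i+\gamma)<1$. Put $b_i=\lceil k^{\beta_i+\gamma}\rceil$ for $i\le r$. Put $n_0=2$, and $n_i=n_{i-1}b_i$ for $1\le i<r$. Fix $k$ so large that $n_{r-1}<k$ and, for all $i\le r$, both $b_i\ge4$ and $V_k(\mathcal L_k,\eta_i)>2/b_i$. Choose $\epsilon>0$ with $k\epsilon\le1/b_i$ for all $i$. Set $u_i=1/n_i$ for $i<r$ and $u_r=\epsilon$, so that $u_0>\cdots>u_r$.

For $1\le i\le r$, take a set $A$ of $n_{i-1}$ labels and a label $j\notin A$. Let $q$ equal $\epsilon$ outside $A$ and be constant on $A$, so that $q_y\le u_{i-1}$ on $A$. Let $p$ equal $u_i$ on $A$ and $\epsilon$ outside $A\cup\{j\}$, with its remaining mass on $j$. Then $p(A)\le1/b_i$, so $p_j\ge1/2=u_0$ and the overlap is at most $2/b_i$.

It follows that $\mathcal R(p)>\mathcal R(q)$ in the task $(q,p,j)$ at rate $\eta_i$. By monotonicity, $\phi(p_y)-\phi(q_y)\le\phi(u_i)-\phi(u_{i-1})$ for every $y$, and $\phi(q_j)-\phi(p_j)\ge\phi(u_r)-\phi(u_0)$. Therefore

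$$\phi(u_i)-\phi(u_{i-1})>\kappa_i\,[\phi(u_r)-\phi(u_0)].$$

Summing over $i$ gives Eq. (10), because the bracket is nonnegative.

*Sufficiency.* We use a knapsack value function, in the manner of the dual feasible functions of bin packing [Fekete and Schepers, 2001]. There are finitely many short lists, so the largest sum in Eq. (10) is some $M<1$. For $0\le s<1$, let $\psi(s)$ be the largest total of the odds over lists, possibly empty, whose $\beta$'s sum to at most $s$. Set $\psi(s)=M$ for $s\ge1$. Then $\psi$ is nondecreasing with values in $[0,M]$. Appending $a$ to an optimal list produces a short list, which shows that

$$\psi(s+\beta_a)\ge\psi(s)+\kappa_a\qquad(0\le s<1).$$

Put $K=k\log k$ and $\phi(u)=\psi(\log(1/u)/\log K)$. For a risk minimizer at rate $\eta_a$, let $G$ be the clean probability that $p_y>K^{-\beta_a}q_y$. The event $q_y\le1/K$ has probability at most $k/K$. Outside these two events, $\phi(p_y)-\phi(q_y)\ge\kappa_a$. Lemma 1 gives

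$$\kappa_aM\ge\kappa_a-2(G+k/K).$$

Thus $G\ge\kappa_a(1-M)/4$ for large $k$, and the overlap is at least $GK^{-\beta_a}=k^{-\beta_a-o(1)}$. □

Say that one sequence of losses *improves on* another if its exponent is no larger at every $\eta\in(0,1/2)$ and is smaller at some $\eta$.

**Theorem 5.** *No sequence of local losses improves on $\mathrm{TCE}_\tau$ if $1<\tau\le2$. For every other $\tau\ge0$, some sequence of local losses does.*

*Proof.* We index noise rates by their odds. For $\tau>1$ put $\kappa_0=1-1/\tau$, the largest odds at which Eq. (9) is finite.

Let $1<\tau\le2$, and suppose that a sequence of local losses improves on $\mathrm{TCE}_\tau$, strictly so at $\kappa_1$. Any $S>0$ can be split into equal parts of size at most $\kappa_0$. These parts give targets that the sequence meets, with total odds $S$ and total exponent $\tau S$.

If $\kappa_1\le\kappa_0$, the sequence meets a target $\beta_1<\tau\kappa_1$ at $\kappa_1$. Choose $S$ with $1/\tau-\kappa_1<S<(1-\beta_1)/\tau$. It is positive because $\kappa_1\le\kappa_0\le1/\tau$. List $\kappa_1$, then the parts of $S$, then $\kappa_0$. This list is short, and its total odds exceed $1/\tau+\kappa_0=1$.

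If $\kappa_1>\kappa_0$, the sequence meets some finite target at $\kappa_1$. Choose $S$ with $1-\kappa_1<S<1/\tau$, and list the parts of $S$ followed by $\kappa_1$. Again the list is short and its total odds exceed one. Both cases contradict Theorem 4.

For $\tau\le1$, the exponent of $\mathrm{TCE}_\tau$ is infinite at every rate, so $\mathrm{TCE}_2$ improves on it.

For $\tau>2$, consider the targets $\beta'(\kappa)=\min\{\tau\kappa,1\}$ on $(0,\kappa_0]$. In a short list, every entry but the last has $\beta'=\tau\kappa$, so the total odds are below $1/\tau+\kappa_0=1$. Enumerate a countable dense subset of $(0,\kappa_0]$ that contains $\kappa_0$. By Theorem 4, for each $n$ some sequence of local losses has $V_k\ge k^{-\beta'-1/n}$ at the first $n$ points, for all $k\ge k_n$. Take $k_n$ increasing and use the $n$-th sequence when $k_n\le k<k_{n+1}$. The resulting exponent is at most $\beta'$ on the dense set. By monotonicity of the exponent and continuity of $\beta'$, the same holds on all of $(0,\kappa_0]$. At $\kappa_0$ it is at most $1<\tau\kappa_0$. □

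For $1<\tau\le2$, a local loss can therefore beat the exponent of $\mathrm{TCE}_\tau$ at one noise rate only by falling behind it at another.

### 4.3 Losses without a Noise Hyper-parameter

Some conflict between noise rates remains even when the loss may use the whole prediction vector.

**Theorem 6.** *Let $\mathcal L$ be any sequence of losses, local or not.*

*1) There is at most one integer $m\ge1$ such that $\beta_{\mathcal L}$ equals the optimal exponent $1/m$ throughout $[\frac1{m+2},\frac1{m+1})$.*

*2) If $\beta_{\mathcal L}$ is finite throughout $(0,1/2)$, then $\beta_{\mathcal L}(\eta)\ge1$ throughout $(0,1/2)$.*

*Proof.* Suppose $\beta_{\mathcal L}(\eta_a)\le\beta_a$ for $a=1,2$, where $0<\beta_a<\infty$. Let a walk start at $0$ and take independent steps, of length $\beta_a$ with probability $\lambda_a>0$. Let $N^*$ be the expected number of steps until it reaches $[1,\infty)$. We claim that

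$$N^*(\lambda_1\kappa_1+\lambda_2\kappa_2)<1. \tag{11}$$

The number $N^*$ is the sum of the probabilities of all step sequences with total length below one, including the empty sequence. There are finitely many of them. So for some $\gamma>0$, each still has total length below one after every step is lengthened by $\gamma$.

In Lemma 2, take $b=2$, $D=\lfloor\log_2k\rfloor-2$ and $d_a=\lceil(\beta_a+\gamma)\log_2k\rceil$. For large $k$, each of those sequences has total length at most $D$ in the steps $d_a$, so $N\ge N^*$. If Eq. (11) failed, some $a$ would have $V_k(\mathcal L_k,\eta_a)\le k^{-\beta_a-\gamma}$ for infinitely many $k$. This contradicts $\beta_{\mathcal L}(\eta_a)\le\beta_a$.

1) Suppose that $m<m'$ both qualify. Take $\beta_1=1/m$, $\beta_2=1/m'$ and $\lambda_1=\lambda_2=1/2$. By Wald's identity, $N^*(\beta_1+\beta_2)/2$ is the expected final position of the walk. That position is always at least one. It exceeds one when $m'-1$ steps of length $1/m'$ are followed by a step of length $1/m$. Hence $N^*(\beta_1+\beta_2)/2>1$. By Eq. (1), we may take each $\kappa_a$ arbitrarily close to $\beta_a$, which contradicts Eq. (11).

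2) Suppose that $\beta_{\mathcal L}(\eta_1)<1$, and choose $\beta_1<1$ accordingly. Take $\lambda_1=\kappa_1$, so that $N^*\ge1+\kappa_1$ whatever the value of $\beta_2$. Letting $\eta_2\to1/2$ in Eq. (11) gives

$$1\ge(1+\kappa_1)(\kappa_1^2+1-\kappa_1)=1+\kappa_1^3,$$

which is false. □

The uniform prediction has overlap at least $1/k$ without looking at any data. By part 2), a loss with a polynomial guarantee at every rate below $1/2$ never has a better exponent than this. For worst-case recovery of the posterior, the choice of a loss must therefore reflect an assumption about the noise rate. In this sense, the hyper-parameter that Feng *et al.* [2020] hoped to remove is necessary.

## 5 Conclusion

We have determined how much of the clean posterior risk minimization can retain under label noise, in the worst case over hypothesis classes that contain it. The optimal exponent is a staircase in the noise rate, and a condensed Taylor series attains it. TCE with a suitable order meets the staircase at the reciprocals of integers. For $1<\tau\le2$, no local loss improves on $\mathrm{TCE}_\tau$ across all rates. Two questions remain open: whether a non-local loss can improve on those orders, and which exponents are optimal for a fixed structured class such as linear softmax models.
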